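# Information Loss in Density-Matrix Spectral Embeddings of Categorical Data: Sharp Exponents and a Spectral-Gap Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Bosch-Romeu, Falcó and Rodríguez-Gallego embed one-hot survey data in the range of a density matrix built from square roots of class frequencies, and show that this subspace is stable under sampling. We determine how much class information the subspace can discard. We study the population operator for two classes, $q\ge2$ conditionally independent questions and at most $d$ modalities in total, where $d\ge6q$.

Among perfectly separable models, the worst-case advantage over guessing of the best linear classifier on the embedding is, up to absolute constants,
$$d^{-\gamma_q},\qquad \gamma_q=\tfrac14\bigl(1-5^{1-q}\bigr).$$
The same order holds for arbitrary classifiers on the embedding when $q=2$, where it is $d^{-1/5}$, and when $q\ge1+\log_3\ln d$, where it is $d^{-1/4}$. For the other $q$ we locate the exponent to within $0.005$.

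A spectral gap $\delta\in[1/(2q),1/8]$ guarantees vanishing error exactly when $(q\delta)^3/d\to\infty$. Finally, every fixed continuous strictly increasing replacement for the square root on $[0,1]$ is arbitrarily close to chance on some perfectly separable two-question surveys.

**Highlights**

- A reverse data-processing inequality for the density-matrix embedding
- Perfectly separable surveys that the embedding makes nearly indistinguishable
- The exact exponent for linear classifiers, for every number of questions
- The exact order of the spectral gap that guarantees classification

## 1. Introduction

Survey responses are commonly encoded as sparse binary vectors, with one block per question. Their dimension grows with the number of possible answers, so it is natural to project them onto a few directions computed from class frequencies. Such a projection should be stable under sampling, and it should keep the classes distinguishable.

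Square roots and other powers of frequency tables have a long history in correspondence analysis [7, 10]. Bosch-Romeu, Falcó and Rodríguez-Gallego [4] use the square roots of the class profiles to form a density operator whose rank is at most the number of classes. They prove stability of its dominant subspace under spectral-gap and positivity assumptions, and they classify in that subspace by kernel density estimation. They leave guarantees under generative models, and the study of other monotone transforms, to future work.

Several lines of research bear on what such a reduction preserves. Bickel and Levina [3] bound the cost of suboptimal linear weights in Gaussian discrimination through a condition number. Bhatt et al. [2] and Pensia, Jog and Loh [9] prove reverse data-processing inequalities for a quantizer chosen to suit the given distributions. The total variation between product laws has been compared with marginal quantities by Kontorovich [8], and characterized up to constants in [1, 11]. These results do not control the prescribed projection of [4], and we know of no earlier bound on its loss.

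In this work we bound that loss from both sides, within the blockwise categorical model of [4]. The square root gives small weights to rare answers, even when they identify the class. Frequent answers that carry almost no information can therefore hide them. The extent of this masking obeys a recursion in the number of questions, which we solve.

### 1.1. Contributions

Let $\mathcal A$ be the total variation distance between two classes. Let $\mathcal A_{\rm lat}$ and $\mathcal A_{\rm lin}$ be the advantages available to arbitrary and to linear classifiers on the population embedding. For the square root we prove the following, with absolute constants $c,C>0$.

- **A guarantee for every model.** With $q$ independent questions and at most $d$ modalities,
$$\mathcal A_{\rm lat}\ge\mathcal A_{\rm lin}\ge c\max\{\mathcal A\,d^{-1/4},\ \mathcal A^{3/2}d^{-\gamma_q}\}.$$
The exponents $\gamma_2,\gamma_3,\gamma_4,\dots$ are $\frac15,\frac6{25},\frac{31}{125},\dots$ (Theorem 3.5).

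- **Extremal examples.** For $q\ge2$ and $d\ge6q$, some model has $\mathcal A=1$ and $\mathcal A_{\rm lin}\le Cd^{-\gamma_q}$. A second family matches the guarantee for arbitrary classifiers when $q=2$ or $3^{q-1}\ge\ln d$ (Theorem 4.3 and Corollary 4.4).

- **A spectral-gap threshold.** For $d\ge6q$ and $1/(2q)\le\delta\le1/8$, a gap of at least $\delta$ guarantees vanishing error if and only if $\delta\gg d^{1/3}/q$ (Theorem 5.1).

- **Consequences for the pipeline.** The examples also limit the trained kernel classifier of [4] at standard bandwidths as the sample grows. They extend to many classes and to all continuous strictly increasing liftings on $[0,1]$ (Section 6).

The first two items are proved for every power lifting $p^\alpha$ with $0<\alpha\le1$, with exponents and constants depending on $\alpha$.

### 1.2. Paper organization

Section 2 fixes the model. Section 3 proves the guarantee, and Section 4 constructs the extremal surveys. Section 5 treats the spectral gap, and Section 6 gives the extensions. Sections 7 and 8 describe the limitations and the remaining questions.

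## 2. Categorical Model and Classification Advantages

We first reduce the embedding to two additive statistics.

**Notation 2.1 (Blockwise model).** Question $i\in[q]=\{1,\dots,q\}$ has a set $\mathcal O_i$ of at least two modalities. These sets are disjoint, and $\mathcal O_I=\bigcup_{i\in I}\mathcal O_i$. For $y\in\{1,2\}$, the vector $p_y$ restricts to a probability distribution on each $\mathcal O_i$. In class $y$ the answers $X_1,\dots,X_q$ are independent with these distributions. Their joint law is $P_y$, and $x$ is their one-hot vector. We call this a *$(q,d)$-model* if $\sum_i|\mathcal O_i|\le d$.

**Definition 2.2 (Population embedding).** Fix $0<\alpha\le1$. Let $\psi_y=(p_y/q)^\alpha$ entrywise, and put
$$\Psi=[\psi_1\ \psi_2],\qquad \rho_\star=\frac{\Psi\Psi^\top}{\operatorname{tr}(\Psi\Psi^\top)},\qquad \pi(x)=\frac{U^\top x}{\sqrt q},$$
where the columns of $U$ form an orthonormal eigenbasis of the range of $\rho_\star$.

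The construction of [4] is the case $\alpha=1/2$. Positive class weights do not change the range, and dropping eigenvectors can only lose information.

**Definition 2.3 (Advantages).** Set
$$\mathcal A=\mathrm{TV}(P_1,P_2),\qquad \mathcal A_{\rm lat}=\sup_H|P_1(\pi\in H)-P_2(\pi\in H)|,$$
where $H$ ranges over all sets. Define $\mathcal A_{\rm lin}$ by restricting $H$ to half-spaces. The model is *perfectly separable* if $\mathcal A=1$.

Thus $\mathcal A_{\rm lin}\le\mathcal A_{\rm lat}\le\mathcal A$. An advantage $a$ corresponds to accuracy $(1+a)/2$ under equal priors, and all error probabilities below refer to equal priors.

**Notation 2.4 (Weights).** On the set of modalities define
$$w=p_1^\alpha-p_2^\alpha,\qquad s=p_1^\alpha+p_2^\alpha,\qquad u=|p_1-p_2|,\qquad v=\max(p_1,p_2).$$
Modalities with $v=0$ are omitted from sums. Write $W_i=w(X_i)$, $W_I=\sum_{i\in I}W_i$, $W=W_{[q]}$ and $S=\sum_i s(X_i)$.

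The range of $\rho_\star$ is spanned by $w$ and $s$. Hence the linear functions of $\pi(x)$ are exactly the linear combinations of $W$ and $S$. Also, $\alpha(1-r)\le1-r^\alpha\le1-r$ on $[0,1]$, which gives
$$\alpha\,u\,v^{\alpha-1}\le|w|\le u\,v^{\alpha-1}.\tag{1}$$

**Notation 2.5 (Exponents).** With $\theta=\alpha/(2+\alpha)$ and $\kappa=\alpha/(1+\alpha)$, let
$$\gamma_q=\frac\alpha2\bigl(1-\theta^{q-1}\bigr),\qquad \beta_q=\alpha\,\frac{1-\kappa^{q-1}}{2-\kappa^{q-1}}.$$
Then $\gamma_1=0$, $\gamma_q=\theta(1+\gamma_{q-1})$ and $\beta_2=\gamma_2$. For the square root, $\theta=1/5$ and $\kappa=1/3$.

## 3. A Reverse Data-Processing Inequality for the Embedding

We show that a threshold on $W$ always retains part of the class information. If a question has a likely answer, we can condition on that answer and remove the question. If it has none, it cannot mask the other questions without revealing the class itself. Balancing these alternatives produces $\gamma_q$.

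Fix a $(q,d)$-model. For $I\subseteq[q]$, let $T(I)$ be the total variation distance between the two laws of $(X_i)_{i\in I}$. Put
$$D(I)=\sup_z\bigl[P_1(W_I>z)-P_2(W_I>z)\bigr],\qquad b_i=\max_{\mathcal O_i}v\ge1/d.$$
In particular $T([q])=\mathcal A$ and $D([q])\le\mathcal A_{\rm lin}$. A *hybrid law* lets each question independently follow one of its two class distributions.

### 3.1. Monotonicity and removal of a question

**Lemma 3.1 (Removal).** For every nondecreasing $f$ and every $z\in\mathbb R$,
$$\mathbb E_1f(z+W_i)-\mathbb E_2f(z+W_i)=\sum_{o\in\mathcal O_i}u(o)\,|f(z+w(o))-f(z)|\ge0.\tag{2}$$
Moreover, $D(\{i\})=T(\{i\})$, and $D(I)\ge b_i\,D(I\setminus\{i\})$ for $i\in I$.

*Proof.* Identity (2) holds because $p_1-p_2$ sums to zero on $\mathcal O_i$ and has the sign of $w$. The threshold $z=0$ gives $D(\{i\})=T(\{i\})$.

Let $G(z)=P_1(W_{I\setminus\{i\}}>z)-P_2(W_{I\setminus\{i\}}>z)$. Applying (2) to one question at a time shows that $G\ge0$. Choose $y$ and $o^*\in\mathcal O_i$ with $p_y(o^*)=b_i$. By (2), letting question $i$ follow $p_y$ in both classes cannot increase the difference of tail probabilities. Therefore
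$$P_1(W_I>z)-P_2(W_I>z)\ge\sum_{o\in\mathcal O_i}p_y(o)\,G(z-w(o))\ge b_i\,G(z-w(o^*)).$$
Take the supremum over $z$. ∎

### 3.2. Estimates at a single scale

For $R>0$ define
$$M_I(R)=\sum_{\mathcal O_I}u\min\Bigl(1,\frac{|w|}R\Bigr),\qquad V_I(R)=\sum_{\mathcal O_I}v\min\Bigl(1,\frac{w^2}{R^2}\Bigr).$$
Truncated moments of this kind are the classical way to measure the spread of an independent sum. Inequality (4) below is an elementary one-sided estimate in the spirit of [1, 11], and we claim no novelty for it.

**Lemma 3.2 (Control of total variation).** For every $J\subseteq[q]$ and $R>0$,
$$T(J)\le2M_J(R)+3\sqrt{d^\alpha R\,M_J(R)/\alpha}.\tag{3}$$

*Proof.* *Step 1: a splitting inequality.* We claim that every partition $\mathcal O_J=A\cup B$ satisfies
$$T(J)\le2\sum_Au+\Bigl(\sum_Bu^2/v\Bigr)^{1/2}.\tag{4}$$
We may assume $\sum_Au<1$. Let $p_y'$ equal $p_y$ on $B$ and $\min(p_1,p_2)$ on $A$. Let $e_{i,y}$ be the mass removed from block $i$, so that $\sum_{i,y}e_{i,y}=\sum_Au$. Normalize $p_y'$ on each block to obtain $\tilde p_y$.

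On block $i$ we have $\mathrm{TV}(p_y,\tilde p_y)\le e_{i,y}$ and $\|\sqrt{\tilde p_y}-\sqrt{p_y'}\|_2=1-\sqrt{1-e_{i,y}}\le e_{i,y}$. Hence, on that block,
$$\|\sqrt{\tilde p_1}-\sqrt{\tilde p_2}\|_2\le e_{i,1}+e_{i,2}+\Bigl(\sum_{B\cap\mathcal O_i}u^2/v\Bigr)^{1/2}.$$
Recall that $\mathrm{TV}(P,P')\le\|\sqrt P-\sqrt{P'}\|_2$, and that the square of the right side is subadditive over products. The two modified product laws are therefore within $\sum_Au+(\sum_Bu^2/v)^{1/2}$ in total variation. Returning to the original laws costs at most $\sum_Au$. This proves (4).

*Step 2: choice of the partition.* Write $M=M_J(R)$ and $Q=(d^\alpha RM/\alpha)^{1/2}$. Take $B=\{|w|\le R,\ v>1/d\}$. With all sums over $\mathcal O_J$, the definition of $M$ and (1) give
$$\sum_{|w|>R}u\le M,\qquad\sum_{|w|\le R}u^2v^{\alpha-1}\le RM/\alpha.$$
The second bound gives $\sum_Bu^2/v\le Q^2$. By Cauchy–Schwarz, it also gives
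$$\sum_{|w|\le R,\ v\le1/d}u\le(RM/\alpha)^{1/2}\Bigl(\sum_{v\le1/d}v^{1-\alpha}\Bigr)^{1/2}\le Q.$$
Thus $\sum_Au\le M+Q$, and (4) yields (3). ∎

**Lemma 3.3 (Detection by a threshold).** Let $N\subseteq I$, and suppose $V_N(R)+M_N(R)\le1/4$.

1. If $N=I$, then $M_I(R)\le20D(I)$.
2. If $I\setminus N=\{j\}$, then $M_{\{j\}}(R)\le20D(I)$, and $P_y(|W_j|\le R)\,M_N(R)\le20D(I)$ for $y=1,2$.

*Proof.* Let $\overline W_l$ be $W_l$ clipped to $[-R,R]$, and put $z_0=\sum_{l\in N}\mathbb E_2\overline W_l$. Fix any hybrid law and any $i\in I$.

The sum $\sum_{l\in N\setminus\{i\}}\overline W_l$ has mean within $RM_N(R)+R\le2R$ of $z_0$. Its variance is at most $R^2V_N(R)\le R^2/4$. It differs from $W_{N\setminus\{i\}}$ with probability at most $V_N(R)\le1/4$. Chebyshev's inequality gives
$$\Pr\bigl(|W_{N\setminus\{i\}}-z_0|\le3R\bigr)\ge1/2.\tag{5}$$

Let $f$ rise linearly from $0$ to $1$ on $[z_0-5R,z_0+5R]$ and be constant on either side. It is an average of threshold indicators, so $\mathbb E_1f(W_I)-\mathbb E_2f(W_I)\le D(I)$.

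Switch the questions from class 2 to class 1, one at a time. By (2), switching question $i$ increases $\mathbb Ef(W_I)$ by at least
$$\tfrac1{10}\,M_{\{i\}}(R)\,\Pr\bigl(|W_{I\setminus\{i\}}-z_0|\le4R\bigr).$$
By (5), this probability is at least $1/2$ if $N=I$ or $i=j$. In the remaining case it is at least $\frac12P_y(|W_j|\le R)$, where $y$ is the current class of question $j$. We can choose $y$ by switching $j$ first or last. Summing the nonnegative increments proves both assertions. ∎

**Proposition 3.4 (Questions without likely answers).** Put $\Lambda(b)=(db)^{\alpha/2}/\sqrt\alpha$.

1. If $I$ is nonempty and $b=\max_{i\in I}b_i$, then $T(I)\le320\,\Lambda(b)D(I)$.
2. If $j\in I$, $|I|\ge2$ and $b=\max_{i\in I\setminus\{j\}}b_i$, then $T(\{j\})^{3/2}\le320\,\Lambda(b)D(I)$.

*Proof.* In case 1 take $N=J=I$. In case 2 take $N=I\setminus\{j\}$ and $J=\{j\}$. Write $D=D(I)$ and $\Lambda=\Lambda(b)\ge1$.

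*Step 1: choice of scale.* The function $V_N+M_N$ is continuous and tends to zero as $R\to\infty$. If it is always below $1/4$, Lemma 3.3 applies for every $R$. Letting $R\to0$ then gives $T(J)\le\sum_{\mathcal O_J}u\le20D$, which suffices.

Otherwise choose $R$ with $V_N(R)+M_N(R)=1/4$, and omit $R$ from the notation. Lemma 3.3 gives $M_J\le20D$. By (1), $v|w|\le ub^\alpha$ on $\mathcal O_N$, so $V_N\le b^\alpha M_N/R$. Consequently
$$M_N\ge1/8\qquad\text{or}\qquad R\le8b^\alpha M_N.\tag{6}$$

*Step 2: case 1.* The first alternative in (6) gives $T(I)\le1\le160D$. The second, inserted in (3), gives $T(I)\le(2+3\sqrt8)\Lambda M_I\le210\Lambda D$.

*Step 3: case 2.* Put $t=T(\{j\})$, which we may assume positive. Then $\sum_{\mathcal O_j}u=2t$. If the modalities with $|w|>R$ contribute at least $t$ to this sum, then $t\le M_J\le20D$.

Otherwise $P_y(|W_j|\le R)\ge t/2$ for some $y$, and Lemma 3.3 gives $M_N\le40D/t$. The first alternative in (6) now gives $t\le320D$. The second gives $R\le320b^\alpha D/t$, and (3) becomes
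$$t\le40D+240\Lambda D/\sqrt t.$$
Since $t\le1$, each of these conclusions implies the claim. ∎

### 3.3. The guarantee

**Theorem 3.5 (Reverse data processing).** Let $0<\alpha\le1$. Every $(q,d)$-model satisfies
$$\mathcal A_{\rm lin}\ge\frac{\sqrt\alpha}{2000}\,\max\bigl\{\mathcal A\,d^{-\alpha/2},\ \mathcal A^{3/2}d^{-\gamma_q}\bigr\}.$$

*Proof.* The first bound is Proposition 3.4(1), since $b\le1$. For the second, put $c=\sqrt\alpha/2000$. We prove by induction on $|I|$ that
$$D(I)\ge c\,T(I)^{3/2}d^{-\gamma_{|I|}}.$$
Lemma 3.1 covers $|I|=1$.

Let $|I|\ge2$ and $T=T(I)$. We claim that some $i\in I$ satisfies
$$T(I\setminus\{i\})\ge T/2,\qquad D(I)\ge2c\,T^{3/2}(db_i)^{-\alpha/2}.\tag{7}$$
Let $j$ maximize $b_j$ over $I$. If $T(I\setminus\{j\})\ge T/2$, take $i=j$ and use Proposition 3.4(1). Otherwise subadditivity gives $T(\{j\})\ge T/2$. In that case let $i$ maximize $b_i$ over $I\setminus\{j\}$. Then $T(I\setminus\{i\})\ge T(\{j\})\ge T/2$, and Proposition 3.4(2) gives (7) because $320\cdot2^{3/2}<1000$.

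Lemma 3.1 and the induction hypothesis also give
$$D(I)\ge b_i\,c\,(T/2)^{3/2}d^{-\gamma_{|I|-1}}.\tag{8}$$
Take the geometric mean of the bounds on $D(I)$ in (7) and (8), with weights $1-\theta$ and $\theta$. Since $(1-\theta)\alpha/2=\theta$, the factor $b_i$ cancels:
$$D(I)\ge2^{1-5\theta/2}\,c\,T^{3/2}d^{-\theta(1+\gamma_{|I|-1})}.$$
As $\theta\le1/3$, this completes the induction. ∎

## 4. Construction of Extremal Surveys

Our examples use one informative question with many rare answers. The other questions act as the digits of a mixed-radix number, whose sum is nearly uniform on an arithmetic progression. Changing the class shifts that progression by a single step.

### 4.1. Signal and masking questions

**Definition 4.1 (Building blocks).**

- A *signal question* with parameters $K\ge1$ and $t\in(0,1]$ has $2K$ modalities. The vector $p_1$ equals $(1+t)/(2K)$ on the first half and $(1-t)/(2K)$ on the second. The vector $p_2$ has these values reversed.

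- A *mask* with radix $m\ge2$ and step $\eta>0$ is defined when $\varepsilon:=\eta m^{1+\alpha}\le1$. Its modalities are $r\in\{1-m,3-m,\dots,m-1\}$, and
$$p_1(r)=p_2(-r)=(\sigma+\eta r/2)^{1/\alpha},$$
where $\sigma>\eta(m-1)/2$ makes the total mass one.

- A *neutral question* is a fair coin in both classes.

The number $\sigma$ exists because the mass is continuous, increasing and unbounded in $\sigma$, and is below $\varepsilon^{1/\alpha}\le1$ at $\sigma=\eta(m-1)/2$.

In all three types of question, $s$ is constant. For a survey made of them, $S$ is therefore constant. Hence $\mathcal A_{\rm lat}$ is the total variation distance between the two laws of $W$, and $\mathcal A_{\rm lin}=D([q])$.

A signal question has total variation $t$ and weights $w=\pm a$, where
$$0<a=K^{-\alpha}\Bigl[\Bigl(\frac{1+t}2\Bigr)^\alpha-\Bigl(\frac{1-t}2\Bigr)^\alpha\Bigr]\le tK^{-\alpha}.\tag{9}$$
The last inequality holds because the bracket is convex in $t$ and equals $0$ and $1$ at $t=0$ and $t=1$.

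A mask has weights $w(r)=\eta r$. In each class some answer has probability at most $1/m$, so $p_y(r)^\alpha\le m^{-\alpha}+\eta m=m^{-\alpha}(1+\varepsilon)$ for all $r$. It follows that
$$p_y(r)\le e^{\varepsilon/\alpha}/m,\qquad \mathrm{TV}(p_y,\text{uniform})\le1-e^{-\varepsilon/\alpha}\le\varepsilon/\alpha.\tag{10}$$

### 4.2. Cascades of masks

Let $1=n_0\le n_1\le\dots\le n_L$ have integer ratios $m_i=n_i/n_{i-1}$, and put $\mathcal L=\{i:m_i\ge2\}$. Start with a signal question with weights $\pm a$. For $i\in\mathcal L$, add a mask with radix $m_i$ and step $an_{i-1}$. For each other $i\in[L]$, add a neutral question. The masks have parameters
$$\varepsilon_i=a\,n_i\,m_i^\alpha,$$
which we require to be at most one. Put $\bar\varepsilon=\sum_{i\in\mathcal L}\varepsilon_i$.

**Lemma 4.2 (Cascade bounds).** This survey satisfies $\mathcal A\ge t$ and
$$\mathcal A_{\rm lat}\le\frac t{n_L}+\frac{2\bar\varepsilon}\alpha,\qquad \mathcal A_{\rm lin}\le\frac{e^{\bar\varepsilon/\alpha}}{n_L}\Bigl(t+\frac2\alpha\sum_{i\in\mathcal L}\varepsilon_in_i\Bigr).$$

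*Proof.* The signal question alone gives $\mathcal A\ge t$. By uniqueness of mixed-radix expansions, the sum of the mask weights maps the mask answers bijectively onto a progression of $n_L$ points with step $2a$.

If all masks were uniform, the two laws of $W$ would be at distance $t/n_L$. By (10), restoring the true masks changes each law by at most $\bar\varepsilon/\alpha$. This proves the bound on $\mathcal A_{\rm lat}$.

For the bound on $\mathcal A_{\rm lin}$, fix $z$ and switch the questions between classes one at a time. Switching the signal changes $\Pr(W>z)$ by $t$ times the probability that the mask sum lies in $(z-a,z+a]$. This interval contains at most one point of the progression. By (10), the change is at most $te^{\bar\varepsilon/\alpha}/n_L$.

Now switch mask $i$. The difference between its two tail functions is at most $2\varepsilon_i/\alpha$, and vanishes outside an interval of length less than $2an_i$. Condition on the signal and on the masks with index below $i$. The sum of the masks with index above $i$ lies on a progression with step $2an_i$, and each of its values has probability at most $e^{\bar\varepsilon/\alpha}n_i/n_L$. The change is therefore at most $(2\varepsilon_i/\alpha)\,e^{\bar\varepsilon/\alpha}n_i/n_L$. Sum the changes. ∎

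**Theorem 4.3 (Extremal surveys).** Let $0<\alpha\le1$, $q\ge2$, $d\ge6q$ and $0<t\le1$. There are two $(q,d)$-models, each with $\mathcal A\ge t$, that satisfy respectively
$$\mathcal A_{\rm lin}\le C_\alpha\,t\,d^{-\gamma_q}\qquad\text{and}\qquad\mathcal A_{\rm lat}\le C_\alpha\,t\,d^{-\beta_q}.$$
The constant $C_\alpha$ depends only on $\alpha$. If $t<1$, all entries of the class profiles are positive.

*Proof.* Take $L=q-1$ and a signal question with parameters $t$ and $K=\lfloor d/6\rfloor\ge d/9$.

*Step 1: integer radices.* Given $0=\xi_0\le\dots\le\xi_L\le\log_2K$, set
$$n_i=\max\bigl\{1,\ 2^{\lfloor\xi_i\rfloor-(L-i+2)}\bigr\}.$$
These are nondecreasing powers of two, with $n_0=1$ and $2^{\xi_L}/8\le n_L\le K$. Since $\sum_{i\in\mathcal L}m_i\le n_L$, the survey has at most $3K+2q\le d$ modalities.

For $i\in\mathcal L$ we have
$$\log_2n_i\le\xi_i-(L-i+2),\qquad \log_2n_{i-1}\ge\xi_{i-1}-(L-i+4).$$
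Therefore, for $j\in\{1,2\}$,
$$n_i^{\,j}m_i^\alpha=n_i^{\,j+\alpha}n_{i-1}^{-\alpha}\le2^{(j+\alpha)\xi_i-\alpha\xi_{i-1}}\,2^{-(L-i)}.\tag{11}$$

*Step 2: linear classifiers.* Choose $\xi_i=\gamma_{i+1}\log_2K$. The recursion for $\gamma_q$ gives $(2+\alpha)\xi_i-\alpha\xi_{i-1}=\alpha\log_2K$. By (9) and (11) with $j=2$,
$$\varepsilon_in_i\le t\,2^{-(L-i)}.$$
Thus all masks are defined and $\bar\varepsilon\le2$. Lemma 4.2 yields
$$\mathcal A_{\rm lin}\le8e^{2/\alpha}(1+4/\alpha)\,tK^{-\gamma_q}.$$

*Step 3: arbitrary classifiers.* Choose instead
$$\xi_i=\alpha\,\frac{1-\kappa^i}{2-\kappa^L}\,\log_2K.$$
Then $\xi_L=\beta_q\log_2K$ and $(1+\alpha)\xi_i-\alpha\xi_{i-1}=\alpha\log_2K-\xi_L$. By (9) and (11) with $j=1$,
$$\varepsilon_i\le t\,K^{-\beta_q}2^{-(L-i)}.$$
Again all masks are defined. Lemma 4.2 yields $\mathcal A_{\rm lat}\le(8+4/\alpha)\,tK^{-\beta_q}$.

Positivity for $t<1$ follows from Definition 4.1. ∎

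### 4.3. Worst-case rates for the square root

**Corollary 4.4 (Sharp exponents).** Let $\alpha=1/2$, $q\ge2$, $d\ge6q$ and $0<t\le1$. Let $\mathcal A^*_{\rm lin}$ and $\mathcal A^*_{\rm lat}$ be the infima of the two advantages over $(q,d)$-models with $\mathcal A\ge t$. With absolute constants,
$$c\,t^{3/2}d^{-\gamma_q}\le\mathcal A^*_{\rm lin}\le C\,t\,d^{-\gamma_q},\qquad \mathcal A^*_{\rm lin}\le\mathcal A^*_{\rm lat}\le C\,t\,d^{-\beta_q}.$$
For $t$ bounded away from zero, it follows that $\mathcal A^*_{\rm lin}\asymp d^{-\gamma_q}$ for every $q$, and that $\mathcal A^*_{\rm lat}\asymp d^{-1/5}$ for $q=2$. If $3^{q-1}\ge\ln d$, then uniformly in $t$,
$$\mathcal A^*_{\rm lin}\asymp\mathcal A^*_{\rm lat}\asymp t\,d^{-1/4}.$$

*Proof.* Combine Theorems 3.5 and 4.3. We have $\beta_2=\gamma_2=1/5$ and
$$\frac14-\beta_q=\frac{3^{1-q}}{4(2-3^{1-q})}\le\frac{3^{1-q}}4.$$
Hence $d^{-\beta_q}\le e^{1/4}d^{-1/4}$ when $3^{q-1}\ge\ln d$. ∎

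**Example 4.5 (A minimal worked example).** Let $\alpha=1/2$ and $m\ge2$. The first question has $2m^5$ answers. Each class is uniform on its own half, so the Bayes error is zero. The second question has probabilities
$$p_{1,2}(r)=\Bigl(\sigma\pm\frac r{2m^{5/2}}\Bigr)^2,\qquad \sigma^2=\frac1m-\frac{m^2-1}{12m^5},\qquad r=1-m,\,3-m,\,\dots,\,m-1.$$
Lemma 4.2 gives $\mathcal A_{\rm lat}\le5/m$. Yet both nonzero eigenvalues of $\rho_\star$ are at least $1/4$, by (12) below.

## 5. The Spectral Gap as a Classification Guarantee

The stability theory of [4] is governed by the gap below the retained eigenvalues. We now determine when that gap also guarantees classification. Throughout this section $\alpha=1/2$.

The vectors $\psi_y$ have unit length, so the two leading eigenvalues of $\rho_\star$ are $(1\pm\langle\psi_1,\psi_2\rangle)/2$. The gap of the two-dimensional embedding is therefore
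$$\lambda_2(\rho_\star)=\frac14\|\psi_1-\psi_2\|_2^2=\frac1{4q}\sum w^2.\tag{12}$$

**Theorem 5.1 (Gap threshold).** Let $\delta>0$ and $\tau=(q\delta)^{3/2}/\sqrt d$.

1. In every $(q,d)$-model with $\lambda_2(\rho_\star)\ge\delta$, some linear classifier on the embedding has error at most $e^{-3\tau/4}$.
2. If $d\ge6q$ and $1/(2q)\le\delta\le1/8$, there is a perfectly separable $(q,d)$-model with $\lambda_2(\rho_\star)\ge\delta$ in which every classifier on the embedding has error at least
$$\max\Bigl\{\tfrac1{32}e^{-190\tau},\ \tfrac12-11\tau^{2/5}\Bigr\}.$$

*Proof.* *Step 1: the guarantee.* Let $\mu=\mathbb E_1W-\mathbb E_2W=\sum w^2s$. Since $s\ge|w|$, Hölder's inequality and (12) give
$$\mu\ge\sum|w|^3\ge(4q\delta)^{3/2}/\sqrt d=8\tau.$$
Since $p_y\le s$, we also have $\operatorname{Var}_yW\le\mu$.

We use Bernstein's inequality [5]. A sum of independent centered variables, each bounded in absolute value by $B$ and with total variance at most $V$, is at least $z>0$ with probability at most $\exp(-z^2/(2V+2Bz/3))$. Take $B=2$, $V=\mu$ and $z=\mu/2$. Thresholding $W$ midway between its two means then has error at most $e^{-3\mu/32}\le e^{-3\tau/4}$.

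*Step 2: the signal.* Put $\nu=\lceil2q\delta\rceil\le4q\delta\le q/2$ and $K=\lfloor d/(6\nu)\rfloor$. Then $K\ge2$ and $K\ge d/(9\nu)$. Use $\nu$ signal questions with parameters $K$ and $t=1$.

These questions make the model perfectly separable. Each contributes $2$ to $\sum w^2$, so $\lambda_2(\rho_\star)\ge\delta$ whatever the other questions are. Their total weight is $a$ in class 1 and $-a$ in class 2, where
$$a=\nu/\sqrt K\le24\tau.$$
We give one completion of the survey for each term in the maximum. In both, unused questions are neutral and $S$ is constant.

*Step 3: the exponential bound.* Divide the signal questions into groups of size at most $\lfloor\sqrt{K/2}\rfloor\ge\sqrt{K/8}$. The number of groups can be taken to be $G\le\min\{\nu,1+68\tau\}$.

A group has total weight $\pm\eta$ with $\eta\le1/\sqrt2$. For each group, add a binary question with
$$p_1(\pm)=p_2(\mp)=(\sigma\pm\eta/2)^2,\qquad\sigma^2=1/2-\eta^2/4.$$
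Its weights are $\pm\eta$, and $\sigma-\eta/2\ge\sqrt{3/8}-\sqrt{1/8}>1/4$. In either class it therefore cancels the weight of its group with probability at least $1/16$.

Thus $P_y(W=0)\ge16^{-G}$ for both $y$, and every classifier has error at least $\frac12\,16^{-G}\ge\frac1{32}e^{-190\tau}$. We used $\nu+G\le q$ non-neutral questions and at most $2K\nu+2q\le d$ modalities.

*Step 4: the bound near one half.* This term is negative unless $a\le2^{-5/2}$. In that case add a single mask with step $a$ and radix $m=\lfloor a^{-2/5}\rfloor\ge2$. The argument of Lemma 4.2 gives
$$\mathcal A_{\rm lat}\le1/m+4am^{3/2}\le6a^{2/5}\le22\tau^{2/5}.$$
Since $m\le K$, there are at most $2K\nu+K+2q\le d$ modalities. ∎

**Remark 5.2 (A cubic threshold).** Fix the gap at $\delta=1/8$, with $q\ge4$ and $d\ge6q$. The worst-case error of the best latent classifier tends to zero if and only if $d=o(q^3)$. It tends to $1/2$ if $q^3=o(d)$, even over perfectly separable models.

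## 6. Kernel Classification, Several Classes and Other Liftings

The examples rely on coincidences among embedded points, and sampling perturbs these. We first show that this does not help the trained classifier of [4] at standard bandwidths. We then vary the number of classes and the lifting.

### 6.1. The trained kernel classifier

**Proposition 6.1 (Large-sample behavior).** Fix a model with $P_1\ne P_2$, and let $\alpha=1/2$. Run the algorithm of [4] on $n$ independent samples from each class. Use both eigenvectors, a Gaussian or radial Epanechnikov kernel $\varphi$, and a common bandwidth $h\asymp n^{-\zeta}$ with $0<\zeta<1/4$. With probability tending to one as $n\to\infty$, the resulting maximum-likelihood classifier has advantage at most $\mathcal A_{\rm lat}$.

The usual two-dimensional bandwidth $h\asymp n^{-1/6}$ is included.

*Proof.* Zero entries of $p_y$ are estimated exactly, and the square root is smooth at the other entries. As $\psi_1$ and $\psi_2$ are linearly independent, the projector onto the empirical range converges at rate $O_P(n^{-1/2})$. The empirical embedding $\hat\pi$ therefore satisfies $\|\hat\pi(x)-\hat\pi(x')\|=O_P(n^{-1/2})$ when $\pi(x)=\pi(x')$. Otherwise this distance has a positive limit in probability.

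Let $\hat P_y(z)$ be the fraction of class-$y$ training points with $\pi=z$. We have $\varphi(z)=\varphi(0)+O(\|z\|^2)$ near zero, and the contribution of distant points is zero or exponentially small. Hence the kernel estimates, with training points counted with multiplicity, satisfy
$$\frac{h^2}{\varphi(0)}\,\hat f_h(\hat\pi(x)\mid y)=\hat P_y(\pi(x))+O_P\Bigl(\frac1{nh^2}\Bigr)=\hat P_y(\pi(x))+o_P(n^{-1/2}).$$

Consider a latent point $z$ with positive probability in some class. If its two probabilities differ, $\hat P_1(z)-\hat P_2(z)$ has a nonzero limit. If they agree, their common value lies in $(0,1)$, because $\mathbb E_1W>\mathbb E_2W$. In that case $\sqrt n\,(\hat P_1(z)-\hat P_2(z))$ has a nondegenerate normal limit.

In both cases the sign of $\hat P_1(z)-\hat P_2(z)$ determines the decision with probability tending to one. There are finitely many responses. With probability tending to one, the classifier is thus a function of $\pi(x)$ on the supports of both classes. ∎

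### 6.2. Several classes

**Corollary 6.2 (Chance level for $k$ classes).** Let $\alpha=1/2$, $k\ge2$ and $d\ge12k$. There is a model with $k$ pairwise perfectly separable classes, $2k$ independent questions and at most $d$ modalities in which every classifier on the full population embedding has accuracy at most $1/k+C(k/d)^{1/5}$.

*Proof.* Take $k$ independent copies of the second model of Theorem 4.3, with $q=2$, $t=1$ and at most $\lfloor d/k\rfloor$ modalities each. Class $y$ follows $P_1$ on copy $y$ and $P_2$ on the other copies. The classes are pairwise singular.

On each copy, every lifted profile is a combination of $w$ and $s$. So the embedding is a function of the $k$ statistics $W^{(1)},\dots,W^{(k)}$. Their joint law in each class is within $C(k/d)^{1/5}$ of the law in which all copies follow $P_2$. Under that common law, the probabilities of the $k$ decisions sum to one. Average over the classes. ∎

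### 6.3. Other monotone liftings

**Proposition 6.3 (No continuous lifting avoids the loss).** Let $g:[0,1]\to\mathbb R$ be continuous and strictly increasing. Embed onto the span of the entrywise transforms $g(p_1)$ and $g(p_2)$. For every $\epsilon>0$, some perfectly separable two-question model has $\mathcal A_{\rm lat}<\epsilon$.

*Proof.* Define $w=g(p_1)-g(p_2)$ and $s=g(p_1)+g(p_2)$. Fix $m>\max(1,1/\epsilon)$. A signal question with $t=1$ has constant $s$ and weights $\pm a$, where $a=g(1/K)-g(0)\to0$ as $K\to\infty$.

For the second question set
$$p_1(r)=p_2(-r)=g^{-1}(\sigma+ar/2),\qquad r=1-m,\,3-m,\,\dots,\,m-1.$$
For large $K$ this is defined whenever $|\sigma-g(1/m)|\le am/2$. The total mass is below one at the left endpoint of that interval and above one at the right endpoint, so some $\sigma$ gives mass one.

This question has constant $s$ and weights $ar$. Its two distributions converge to the uniform one as $K\to\infty$. The argument of Lemma 4.2 gives $\limsup_{K\to\infty}\mathcal A_{\rm lat}\le1/m<\epsilon$. ∎

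**Remark 6.4 (The logarithm).** Continuity at zero matters. For positive profiles and $g=\log$, the statistic $W$ is the log-likelihood ratio of naive Bayes, so $\mathcal A_{\rm lin}=\mathcal A$.

## 7. Discussion and Limitations

The loss studied here is already present in the population subspace. Estimating that subspace more accurately, or sharpening its Davis–Kahan bound [6], does not reduce it. For $t<1$, the examples of Theorem 4.3 satisfy both the positivity and the gap assumptions of [4].

Three limitations should be stated. First, for arbitrary classifiers and $3\le q<1+\log_3\ln d$, we have not determined the exact exponent. For the square root it lies between $\beta_q$ and $\gamma_q$, which differ by less than $0.005$. For three questions these values are $4/17$ and $6/25$.

Second, for a fixed number of questions, our bounds do not match in their dependence on $t$ as $t\to0$.

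Third, these are worst-case results with unoptimized constants, and the examples rely on exact coincidences in the population embedding. They do not conflict with the experiments in [4]. Proposition 6.1 covers the standard kernel classifier as the sample grows, but it does not cover every procedure that could be run on the empirical embedding.

## 8. Conclusions and Future Work

For two classes and conditionally independent questions, the density-matrix embedding always keeps a fraction of order $d^{-1/4}$ of the Bayes advantage, and this order cannot be improved. For linear classifiers and a Bayes advantage bounded away from zero, the exact exponent with $q$ questions is $(1-5^{1-q})/4$. In the range of Theorem 5.1, a spectral gap guarantees vanishing error precisely when it is much larger than $d^{1/3}/q$.

It remains to find the exponent for arbitrary classifiers with a fixed number $q\ge3$ of questions. It would also be useful to obtain guarantees of the same precision for many classes, and for samples too small to observe most of the rare answers.
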